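# The differential entropy of a periodic Hölder density with a small lower bound: minimax exponents and adaptive estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the accuracy of entropy estimation from $n$ observations depends on a lower bound on the density. The density is periodic on $[0,1]^d$, lies in a sufficiently large Hölder ball of any smoothness $s>0$, and is at least $n^{-\theta}/4$. For every $\theta\in[0,\infty]$ except one critical value, we find the exponent of the minimax mean $\mathbb L_p$ error, for the Shannon entropy and for the Rényi entropies of positive non-integer order. It is attained by an estimator that knows the radius of the ball but neither $s$ nor $\theta$. As a function of $\theta$, the exponent can have infinitely many elbows and a jump. For $s>2$ it can have a further phase, caused by thin valleys of the density. The main tool is a bound on the volume of the thin part of a sublevel set of a nonnegative Hölder function.

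**Keywords:** entropy; minimax rate; adaptive estimation; phase transition; sublevel set

**Classification:** 62G05, 62G20, 14P10

## 1. Introduction

The differential entropy of a probability density $f$ on $[0,1]^d$ is
$$H=-\int_{[0,1]^d} f(x)\log f(x)\,dx .$$
Its estimation from $n$ independent observations is usually studied under the assumption $f\ge c_*>0$. For example, [Chesneau et al. (2017)] bound the mean $\mathbb L_p$ error of an adaptive wavelet plug-in estimator, with a constant containing $c_*^{-p}$. They note that $c_*$ can be replaced by $1/\log n$ at a logarithmic cost, and make no claim of optimality. This raises the question studied here: what is the true cost of a small $c_*$?

Two extreme cases have been studied. For fixed $c_*$, the minimax rate over a Hölder ball of smoothness $s$ is $n^{-1/2}+n^{-4s/(4s+d)}$. See [Birgé and Massart (1995)], [Kerkyacharian and Picard (1996)], [Laurent (1996)], [Robins et al. (2008)] and, for adaptation, [Mukherjee et al. (2015)].

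For $c_*=0$ and $s\le2$, [Han et al. (2020)] obtain the rate $n^{-1/2}+(n\log n)^{-s/(s+d)}$ over Lipschitz balls, and the same rate up to logarithms over Hölder balls. Nearest neighbours attain this exponent adaptively [Jiao et al. (2018)]. [Han et al. (2020)] leave the case $s>2$ open. In that case a density may be far larger within one bandwidth of a point than at the point itself; see also [Patschkowski and Rohde (2016)]. To our knowledge, the transition between the two extremes has not been determined for any $s$.

Our first contribution is to determine it for all $s$ and $d$. Consider periodic densities in a sufficiently large Hölder ball, with $c_*=n^{-\theta}/4$, and put
$$\theta_0=\frac{s}{s+d+(s-2)_+},\qquad \theta_1=\frac s{s+d},\qquad \bar\theta=\min(\theta,\theta_1). \tag{1.1}$$
For $\theta\ne\theta_0$, the minimax error is $n^{-e(\theta)+o(1)}$, where
$$e(\theta)=\min\left\{\frac12,\ \ \inf_{m\ge2}\left[\frac{m^2s(1+\bar\theta)}{2ms+(m-1)d}-(m-1)\bar\theta\right],\ \ e_\infty(\bar\theta)\right\}. \tag{1.2}$$
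Here $m$ is an integer and
$$e_\infty(t)=\begin{cases}+\infty,&t<\theta_0,\\ \dfrac{s-(d+2)t}{s-2},&\theta_0\le t<\theta_1,\\ \theta_1,&t=\theta_1.\end{cases}$$
When $e(\theta)<e_\infty(\bar\theta)$, the minimax root mean squared error is of exact order $n^{-e(\theta)}$. The exponent is attained adaptively, and we obtain its analogue for Rényi entropies. The case $\theta=\infty$ gives the exponent $\min(1/2,s/(s+d))$ for every $s$, including $s>2$.

Our second contribution is the geometric result behind the upper bound. For $s>2$, the part of a sublevel set of a nonnegative $s$-Hölder function that has relative thickness below $\omega$ has volume $O(\omega^q)$, for every $q<s/(s-2)$. This threshold is optimal and does not depend on $d$.

We do not treat boundary effects or general Besov balls, and we make no claim of computational efficiency. For $s\le2$ and $c_*=0$, the bounds of [Han et al. (2020)] are more precise than ours.

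Section 2 states the geometric result. Section 3 gives the estimator and the main theorems. Section 4 evaluates (1.2) in examples, and Section 5 contains the proofs.

## 2. A general bound for sublevel sets

### 2.1 Notations and assumptions

We write $|\cdot|$ for the maximum norm of a vector and for the Lebesgue measure of a set, and put $U=[-1,1]^d$. A dyadic number is an integer power of $2$. The positive constants $c,C$ may change from line to line. They depend on the fixed parameters, but not on $n$, $f$ or the scales under consideration.

Let $k=\lceil s\rceil-1$. The ball $\mathcal H^s(L)$ consists of the functions on $\mathbb R^d$, $1$-periodic in each variable, whose derivatives of orders $0,\dots,k$ are bounded by $L$, and whose derivatives of order $k$ are $(s-k)$-Hölder with constant $L$. We denote by $\mathcal F(s,L,c_*)$ the set of densities on $[0,1]^d$ satisfying

**(H1)** $f\in\mathcal H^s(L)$;

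**(H2)** $f\ge c_*$.

Sets of diameter less than $1$ are identified with their images in the torus. We put $\kappa=s/(s-2)$ if $s>2$, and $\kappa=0$ otherwise.

### 2.2 An auxiliary result

A *chart* is a polynomial map $\Psi:\mathbb R^d\to\mathbb R^d$ with $\Psi(0)=0$ and $\Psi(U)\subset U$. Write $J(\Psi)=|\det\Psi'(0)|$. For a fixed integer $D$, the *thickness* of $f\ge0$ at the point $x$ and scale $h$ is
$$\omega_f(x,h)=\min\left\{1,\ \sup_{\deg\Psi\le D}\frac{h^sJ(\Psi)}{h^s+\max_{y\in U}f(x+h\Psi(y))}\right\}.$$
If $f(x)\asymp h^s$, then $nh^{s+d}\omega_f(x,h)$ plays the role of the number of observations available for estimating $f(x)$ with bandwidth $h$.

**Proposition 2.1.** *Let $f\in\mathcal H^s(L)$ be nonnegative, let $h\le1/4$ be dyadic, and put $X_h=\{x\in[0,1]^d:f(x)\le L(4h)^s\}$.*

*(a) For every $D\ge1$, we have $\omega_f(x,h)\ge ch^{(s-2)_+}$ on $X_h$.*

*(b) If $s>2$ and $q<\kappa$, there are $D$ and $C$, depending only on $s,d,L,q$, such that*
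$$|\{x\in X_h:\omega_f(x,h)<\omega\}|\le C\omega^q,\qquad 0<\omega\le1 .$$

Part (a) is the elementary observation behind the inequality of [Glaeser (1963)]. Part (b) is in the spirit of the weak-type estimates for roots of smooth functions in [Ghisi and Gobbino (2013)]. It also accounts for thinness in several curved directions at once.

**Remark 2.1.** No $q>\kappa$ is possible. Take $f(x)=c\ell^s\sin^2(\pi x_1/\ell)$, with $1/\ell$ an integer and $h\ll\ell$, and put $\omega=(h/\ell)^{s/2-1}$. Then $|X_h|\asymp\omega^\kappa$. At a point of $X_h$, a chart on which $f\le Mh^s$, $M\ge1$, has first coordinate $O(\omega\sqrt M)$. Hence $\omega_f\le C\omega$ on $X_h$.

## 3. Minimax rates and an adaptive estimator

### 3.1 The exponents

Let $\beta=1$, or let $\beta$ be positive and non-integer. Put
$$T_1(y)=-y\log y,\qquad T_\beta(y)=y^\beta\quad(\beta\neq1),\qquad \Theta(f)=\int T_\beta(f).$$
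For $\beta\ne1$, $\Theta$ is bounded away from $0$ and $\infty$ under (H1). The Rényi entropy $\log\Theta/(1-\beta)$ therefore has the same rates as $\Theta$.

For $\theta\in[0,\infty]$, with $n^{-\infty}=0$, define
$$R_{n,p}(\theta)=\inf_{\hat\Theta}\ \sup_{f\in\mathcal F(s,L,n^{-\theta}/4)}\big(\mathbb E|\hat\Theta-\Theta(f)|^p\big)^{1/p}.$$
For integers $m\ge1$, set
$$\alpha_m=2+\frac{(m-1)d}{ms},\qquad\lambda_m=\frac m{\alpha_m},\qquad e_m(t)=\lambda_m(1+t)-(m-\beta)t .$$
Set $e_\infty(t)=\beta t+\kappa(1-t/\theta_1)$ on $[\theta_0,\theta_1]$, and $e_\infty(t)=+\infty$ for $t<\theta_0$. Finally,
$$e(\theta)=\inf\{e_m(t):\ 1\le m\le\infty,\ 0\le t\le\bar\theta\}. \tag{3.1}$$
For $\beta=1$, $e_1$ increases and the other $e_m$ decrease, so (3.1) is (1.2).

The numbers $\lambda_m$ also occur in the estimation of even $\mathbb L_m$ norms in white noise [Lepski et al. (1999)]. With $\gamma=d/s$,
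$$\lambda_m=\frac m{2+\gamma}+\frac\gamma{(2+\gamma)^2}+\frac{\gamma^2}{(2+\gamma)^2((2+\gamma)m-\gamma)}. \tag{3.2}$$
Thus $(\lambda_m)$ is strictly convex. Since $\lambda_3>\lambda_2$, it increases from $m=2$ on.

### 3.2 Construction of the estimator

We first assume that $s$ is known. We estimate $\int T(f)$ for any $T$ that is smooth on $(0,\infty)$, bounded on $[0,L]$ and zero at $0$. The tuning constants are a small $\delta>0$, a large integer $m_0$, and $q,D$ from Proposition 2.1. If $s\le2$, we take $q=0$ and $D=1$. The bound $c_*$ is not used.

**The pilot.** Let $\mathcal B$ be the class of images of $U$ under polynomial maps of degree at most $D$ that have diameter at most $1/2$. Let $\hat P$ be the empirical measure of half the sample. Choose the first $g$ in a fixed countable dense subset of $\mathcal F(s,L,0)$ such that
$$\sup_{B\in\mathcal B}\Big|\hat P(B)^{1/2}-\Big(\int_Bg\Big)^{1/2}\Big|\le C_0\sqrt{\log n/n}, \tag{3.3}$$
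where $C_0$ is a large constant. If there is none, take $g=1$.

**The cells.** The *level* of a point $x$ with $g(x)>0$ is the smallest dyadic $h$ such that $g(x)\le L(4h)^s$. We always write
$$v=h^s,\qquad N=nh^{s+d}.$$
The point is *good* if $N\omega_g(x,h)\ge n^\delta$. Split the set $G$ of good points into cells $A=A(h,\omega)$, according to the level $h$ and the dyadic number $\omega$ with $\omega\le\omega_g(x,h)<2\omega$. For each cell put
$$b=(N\omega)^{-s/(2s+d)},\qquad r_j=2^{-j}r_0,$$
where $r_0$ is the largest dyadic number not exceeding $hb^{1/s}$.

**The corrections.** From the other half of the sample, extract independent Poisson samples $\mathcal Y_1,\dots,\mathcal Y_{m_0}$ of mean size $n'=n/(4m_0)$. There are too few observations for this only with probability $O(e^{-cn})$, and in that case we output $0$.

Lemma 5.3 below constructs from $g$ kernels $K_r(x,\cdot)$, $x\in A$, of bandwidth $r$. Put $\Delta_0=K_{r_0}$, $\Delta_j=K_{r_j}-K_{r_{j-1}}$, and
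$$\hat u_j^{\,i}(x)=\frac1v\Big(\frac1{n'}\sum_{Y\in\mathcal Y_i}\Delta_j(x,Y)-\int\Delta_j(x,y)g(y)\,dy\Big).$$
The linear correction is
$$Z_1=\frac1{n'}\sum_{Y\in\mathcal Y_1\cap A}T'(g(Y))-\int_AT'(g)g .$$
For $m\ge2$ and $\mathbf j\in\{0,1,\dots\}^m$, put
$$Z_{\mathbf j}=\int_A\frac{v^mT^{(m)}(g)}{m!}\prod_{i=1}^m\hat u^{\,i}_{j_i},$$
$$B_{\mathbf j}=\omega^qb^m2^{-s\sum j_i},\qquad S_{\mathbf j}=\sqrt{\frac{\omega^q}{nv}}\ b^{m-1}2^{d(\sum j_i-\max j_i)/2}.$$
The last two quantities measure the size and the noise of $Z_{\mathbf j}$. The estimator is the finite sum
$$\hat\Theta=\int_GT(g)+\sum_A\Big(Z_1+\sum_{m=2}^{m_0}\ \sum_{\mathbf j:\,S_{\mathbf j}\le B_{\mathbf j}}Z_{\mathbf j}\Big), \tag{3.4}$$
truncated at $\pm\sup_{[0,L]}|T|$. Taylor correction of a pilot and truncation of multiscale products go back to [Birgé and Massart (1995)], [Kerkyacharian and Picard (1996)] and [Robins et al. (2008)].

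### 3.3 Rates of convergence

Given $\epsilon>0$, define
$$\rho_m=(h^dN^{-m})^{1/\alpha_m},\qquad \rho_\infty=\min(1,N^{-\kappa})\,\mathbf 1\{Nh^{(s-2)_+}\le n^\epsilon\}.$$
Let $W(h)$ be the maximum of $y^m|T^{(m)}(y)|$ over $Lh^s\le y\le L(8h)^s$ and $0\le m\le m_0+1$. Let $W'(h)$ be the same maximum restricted to $m\ge2$.

**Proposition 3.1.** *For every $\epsilon>0$, the tuning constants can be chosen, independently of $T$, so that for large $n$ and every density satisfying (H1),*
$$\Big(\mathbb E\Big|\hat\Theta-\int T(f)\Big|^2\Big)^{1/2}\le C\sum_h\Big[n^\epsilon W\rho_\infty+\mathbf 1_{\{N\ge1\}}\Big(W\rho_1+W'\max_{2\le m\le m_0}\rho_m\Big)\Big]+\frac Cn\sup_{[0,L]}|T| . \tag{3.5}$$
*The sum is over dyadic $h\le1/4$ with $L(8h)^s\ge\inf f$. Neither $C$ nor the threshold on $n$ depends on $T$.*

**Theorem 3.1.** *Let $s>0$, $d\ge1$ and $L\ge L_0(s,d)$, a sufficiently large constant. Let $\beta$ be $1$ or a positive non-integer.*

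*(a) For every $p\ge1$ and $\theta\in[0,\infty]\setminus\{\theta_0\}$,*
$$R_{n,p}(\theta)=n^{-e(\theta)+o(1)}.$$

*(b) If $\beta=1$, $1\le p\le2$ and $e(\theta)<e_\infty(\bar\theta)$, then $R_{n,p}(\theta)\asymp n^{-e(\theta)}$. This applies in particular whenever $\theta<\theta_0$.*

**Theorem 3.2.** *Let $L\ge1$ and let $\beta$ be as above. There is an estimator $\tilde\Theta$, whose construction depends only on $n,d,L,\beta$, such that for every $s>0$, $\theta\in[0,\infty]$ and $p\ge1$,*
$$\sup_{f\in\mathcal F(s,L,n^{-\theta}/4)}\big(\mathbb E|\tilde\Theta-\Theta(f)|^p\big)^{1/p}\le n^{-e(\theta)+o(1)}.$$

**Remark 3.1.** At $\theta=\theta_0$, where $e$ may jump, Theorem 3.2 still gives an upper bound. Outside case (b), we do not claim that it is sharp there.

## 4. Examples

We consider the Shannon entropy. We have $e_{m+1}(\theta)<e_m(\theta)$ exactly when $\theta/(1+\theta)>\lambda_{m+1}-\lambda_m$. By (3.2), these increments increase to $\theta_1/(1+\theta_1)$. Each $m\ge2$ therefore attains the inner infimum in (1.2) on its own interval, and these intervals accumulate at $\theta_1$. The infimum decreases from $4s/(4s+d)$ to $2s/(2s+d)$.

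If $s\le2$ and $s<d/2$, the exponent thus has infinitely many elbows. If $s\le2$ and $s<d$, it jumps at $\theta_1$ from $\min(1/2,2s/(2s+d))$ to $s/(s+d)$. If $2<s<d$, it instead reaches $s/(s+d)$ continuously, along the line $e_\infty$.

| $(s,d)$ | Exponent $e(\theta)$ |
|---|---|
| $(1,2)$ | $1/2$ for $\theta<1/3$; then $1/3$ |
| $(3,4)$ | $1/2$ up to $5/12$; then $3-6\theta$ up to $3/7$; then $3/7$ |
| $(1,4)$ | $(1-\theta)/2$ up to $1/6$; $(9-19\theta)/14$ up to $11/59$; infinitely many further pieces; at $\theta=1/5$, a jump from $1/3$ to $1/5$ |
| $(4,16)$ | as for $(1,4)$ until $2/11$; a jump from $61/154$ to $4/11$; then $2-9\theta$ up to $1/5$; then $1/5$ |

In the first row, the rate is exactly $n^{-1/2}$ for all $\theta<1/3$, so even a polynomially small lower bound costs nothing. The last two rows have the same ratio $s/d$. This ratio determines the two extreme exponents, but not the transition between them.

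## 5. Proofs

We use freely that all norms on polynomials of bounded degree are equivalent. A family of sets has *bounded complexity* if its members are fibres of one semialgebraic set. We need three published facts.

**(F1)** Bounded complexity is preserved by first-order definitions of fixed form. A family of bounded complexity is a VC class, and its members have boundedly many connected components. A coordinate projection of a member onto its image has a section of bounded complexity. See [van den Dries (1998)].

**(F2)** Fix $r\ge1$. A $k$-dimensional set of bounded complexity in a fixed box is the union of the images of boundedly many $C^r$ maps on $(0,1)^k$, whose derivatives of orders $1,\dots,r$ are bounded by $1$. This is the Yomdin–Gromov lemma; see [Binyamini and Novikov (2021)].

**(F3)** If $|\phi^{(j)}|\ge1$ on an interval, $j\ge1$, then $|\{|\phi|\le t\}|\le C_jt^{1/j}$ there. See [Carbery et al. (1999)].

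### 5.1 The geometric bound

The first lemma merges many small charts into a large one. It uses the approach to metric entropy due to Vitushkin and Yomdin; see [Yomdin and Comte (2004)].

**Lemma 5.1.** *For every $K\ge1$ and $\epsilon>0$ there are $K'$ and $C$ with the following property. Let $P$ be a polynomial of degree less than $s$ with coefficients bounded by $\Lambda\ge1$. Let $0<\tau\le1$ and $w,w'>0$. Let $B$ be the set of $x\in[0,1]^d$ such that*

*(i) some polynomial map $\Phi$ of degree at most $K$ satisfies $\Phi(0)=0$, $J(\Phi)\ge w$, and $|\Phi|\le K$, $|P(x+\tau\Phi)|\le K$ on $U$;*

*(ii) every chart $\Psi$ of degree at most $K'$ with $|P(x+\Psi)|\le K'$ on $U$ has $J(\Psi)\le w'$.*

*Then $|B|\le C\Lambda^\epsilon w'$, and $B$ is covered by at most $C\Lambda^\epsilon\tau^{-d}w'/w$ cubes of side $\tau$.*

PROOF: Assume $B\neq\emptyset$. By (F1), $B$ has bounded complexity. For $S\subset\{1,\dots,d\}$, let $\pi_S$ be the coordinate projection and put $V_S=|\pi_SB|$, with $V_\emptyset=1$.

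Place a grid of mesh $\tau$ with a uniformly random shift. In each closed grid cube meeting $B$, choose a face of minimal dimension meeting $B$, possibly the cube itself. Its relative interior contains a connected component of the intersection of $B$ with its affine hull. The number of such cubes is therefore at most $C$ times the number of grid flats meeting $B$. Taking expectations, $B$ is covered by at most
$$C\sum_S\tau^{-\#S}V_S \tag{5.1}$$
cubes of side $\tau$.

Fix an integer $r\ge\max(2,d/\epsilon)$ and put $\eta=\Lambda^{-1/r}/3$. Suppose that $k=\#S\ge1$ and $V_S>0$. By (F1), select above each point of $\pi_SB$ one pair $(x,\Phi)$ with $x\in B$ and $\Phi$ as in (i). Identifying $\Phi$ with its coefficients, we obtain a bounded $k$-dimensional set of bounded complexity.

Apply (F2) to this set. By the area formula, one of the parametrizations $z\mapsto(x(z),\Phi_z)$ has a point $z_0$ with
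$$|\det(\pi_Sx)'(z_0)|\ge cV_S .$$
Let $(\tilde x,\tilde\Phi)$ be its Taylor polynomial of degree $r-1$ at $z_0$, and put
$$\Gamma(z,y)=\tilde x(z_0+\eta z)+\tau\tilde\Phi_{z_0+\eta z}(y)-x(z_0).$$

Some cube of side $\eta$ with vertex $z_0$ lies in $(0,1)^k$. On it the Taylor error is $O(1/\Lambda)$, while $P$ is $O(\Lambda)$-Lipschitz on bounded sets. Hence $\Gamma$ and $P(x(z_0)+\Gamma)$ are bounded for $y\in U$ and $z$ in one orthant of $[-1,1]^k$. Being polynomials, they are bounded on all of $[-1,1]^{k+d}$. These bounds and the degrees depend only on $s,d,K,r$. We choose $K'$ larger than all of them and than $K$. There is no circularity, because the complexity of $B$ affects only the number of maps in (F2).

We have $\Gamma(0)=0$ and $\Gamma'(0)=(X,Y)$, where $X=\eta x'(z_0)$ and $Y=\tau\Phi_{z_0}'(0)$. By the Cauchy–Binet formula, the squares of the $d\times d$ minors of $(X,Y)$ sum to
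$$\det(XX^\top+YY^\top)\ge(\det Y)^2\,\frac{\det(X^\top X)}{\|Y\|^{2k}}\ge c\,(w\tau^{d-k}\eta^kV_S)^2 .$$
Restrict $\Gamma$ to the variables of the largest minor, and shrink them by a constant factor. This gives a chart to which (ii) applies at $x(z_0)\in B$. Therefore
$$\tau^{-k}V_S\le C\eta^{-d}\tau^{-d}w'/w .$$
For $k=0$, the same bound follows by using $\tau\Phi$ itself. Inserting these bounds in (5.1) proves the covering statement. For $k=d$, using the minor $X$ gives $\eta^d|B|\le Cw'$. $\square$

PROOF OF PROPOSITION 2.1: Nonnegativity gives
$$f(x+y)\le f(x+y)+f(x-y)\le2f(x)+C|y|^{\min(s,2)}.$$
Part (a) follows by taking the identity chart.

For (b), put $\sigma=s/2-1$, so that $\kappa=1+1/\sigma$, and put $L_1=4^sL$. Let $\tilde\omega_D(x,r)$ be the maximum of $J(\Psi)$ over charts of degree at most $D$ with $f(x+r\Psi)\le Dr^s$ on $U$. Since $\omega_f\ge\min(1,\tilde\omega_D/(1+D))$, it suffices to prove (b) for $\tilde\omega_D$.

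*Step 1: shrinking a chart.* Let $\Psi$ attain $\tilde\omega_D(x,r)$, and put $F(y)=r^{-s}f(x+r\Psi(y))$. Write $f$ as its Taylor polynomial at $x$ plus a remainder. The remainder contributes a function of bounded $C^2$ norm to $F$, since $s>2$. The other contribution is then a bounded polynomial. Thus $F$ has bounded second derivatives, and as above $F(y)\le2F(0)+C|y|^2$.

Suppose $t\ge1$ and $f(x)\le L_1(r/t)^s$. Then $\Phi(y)=t^{s/2}\Psi(t^{-s/2}y)$ satisfies
$$J(\Phi)=J(\Psi),\qquad|\Phi|\le C,\qquad f\big(x+(r/t)\,t^{-\sigma}\Phi\big)\le C(r/t)^s\quad\text{on }U. \tag{5.2}$$
In particular, if $D'$ is large in terms of $D$,
$$\tilde\omega_{D'}(x,r/t)\ge ct^{-\sigma d}\,\tilde\omega_D(x,r). \tag{5.3}$$

*Step 2: the initial scale.* Choose positive integers $a,b$ with $b\ge a\sigma$ and $1+a/b>q$. A large integer $I\ge2a$ and a small $\epsilon$ will be fixed at the end. Let $\mu\ge2$ be the smallest dyadic number with $\Lambda:=\mu^I\ge\omega^{-\kappa}$, and put $r_i=h\mu^{I-i}$.

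Fix a dyadic cube $Q_0$ of side $r_0$. By periodicity, it suffices to bound the fraction of $Q_0$ occupied by
$$X=\{x\in Q_0:\ f(x)\le L_1h^s,\ \tilde\omega_D(x,h)<\omega\}.$$

Rescale $Q_0$ to $[0,1]^d$ and divide $f$ by $r_0^s$. Call the result $F$, and let $P$ be its Taylor polynomial of degree $k=\lceil s\rceil-1$ at $0$. The derivatives of $F-P$ up to order $k$ are bounded.

Let $M$ be a large constant. Suppose that some coefficient of $P$ of some degree $j$ exceeds $M^{k+1-j}$ in absolute value, and take the largest such $j$. Then a directional derivative of $F$ of order $j$ exceeds $L_1+1$ in absolute value throughout the cube. If $j=0$, the set $X$ is empty. Otherwise (F3), applied on lines, gives
$$|X|/|Q_0|\le C\Lambda^{-s/j}\le C\omega^\kappa .$$
We may therefore assume that $P$ has bounded coefficients. On any fixed dilate of $Q_0$, the derivatives of $f$ of order $j\le k$ are then $O(r_0^{s-j})$.

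*Step 3: passing through the scales.* Choose constants $D_0\le\dots\le D_I=D$, each sufficiently large in terms of $\epsilon$ and its predecessors, and put $\omega_i(x)=\tilde\omega_{D_i}(x,r_i)$. The identity chart gives $\omega_0\ge1$. By (5.3), on $X$,
$$c\mu^{-i\sigma d}\le\omega_i\le C\min\big(1,\mu^{(I-i)\sigma d}\omega\big). \tag{5.4}$$
Split $X$ into at most $C(\log\Lambda)^{I+1}$ sets on which $w_i\le\omega_i<2w_i$ for all $i$, with $w_i$ dyadic. Let $X'$ be one of them.

Let $a\le i\le I$, and let $Q\subset Q_0$ be a dyadic cube of side $r_i$. Rescale $Q$ to the unit cube and divide $f$ by $r_i^s$. The Taylor polynomial now has coefficients $O(\Lambda^s)$ and bounded error.

The points of $X'\cap Q$ satisfy condition (i) of Lemma 5.1 with $\tau=\mu^{-a\sigma}$ and $w=w_{i-a}$, by (5.2). They satisfy (ii) with $w'=2w_i$, because $D_i$ is large. Apply the lemma with $\epsilon/s$. Since $\mu^{-b}\le\tau$, the set $X'$ meets at most a fraction
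$$C\Lambda^\epsilon w_i/w_{i-a} \tag{5.5}$$
of the dyadic subcubes of $Q$ of side $r_{i+b}$. For $i=I$, the lemma also gives $|X'\cap Q|\le C\Lambda^\epsilon\omega|Q|$.

Let $\varphi$ be the fraction of the dyadic subcubes of $Q_0$ of side $r_{I+b}$ that meet $X'$. For each residue class modulo $b$, $\varphi$ is at most the product of (5.5) over the indices $i$ in that class. Multiplying these $b$ inequalities and using (5.4),
$$\varphi^b\le C\Lambda^{I\epsilon}\,\frac{w_{I-a+1}\cdots w_I}{w_0\cdots w_{a-1}}\le C\Lambda^{I\epsilon}\mu^{2a^2\sigma d}\omega^a .$$
The fraction of dyadic cubes of side $h$ meeting $X'$ is at most $\mu^{bd}\varphi$. Consequently
$$\frac{|X|}{|Q_0|}\le C(\log\Lambda)^{I+1}\Lambda^{(I+1)\epsilon+(bd+2a^2\sigma d)/I}\,\omega^{1+a/b}.$$
Since $\Lambda\asymp\omega^{-\kappa}$, this is at most $C\omega^q$ if we take first $I$ large and then $\epsilon$ small. $\square$

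### 5.2 The upper bound

By (F1), $\mathcal B$ is a VC class on the torus. The relative deviation inequalities of Vapnik and Chervonenkis [Boucheron et al. (2005), Theorem 5.1] show that, with probability at least $1-n^{-2}$, the true $f$ satisfies (3.3) with $C_0/2$ in place of $C_0$. On this event a pilot satisfying (3.3) exists, and
$$\sup_{B\in\mathcal B}\Big|\Big(\int_Bf\Big)^{1/2}-\Big(\int_Bg\Big)^{1/2}\Big|\le C\sqrt{\log n/n}. \tag{5.6}$$
We condition on the first half of the sample and assume (5.6). The exceptional events account for the last term of (3.5).

**Lemma 5.2.** *Let $\Psi$ be a chart of degree at most $D$, let $h\le1/4$ and $0<\tau\le1$, and suppose that $V=(\tau h)^dJ(\Psi)>0$. Put $\Gamma(y)=x+h\Psi(\tau y)$. If $f\le M$ on $\Gamma(U)$, or $g\le M$ on $\Gamma(U)$, then*
$$\sup_{\Gamma(U)}|f-g|\le C\Big((\tau h)^s+\sqrt{\frac{M\log n}{nV}}+\frac{\log n}{nV}\Big).$$

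PROOF: Let $P$ be the Taylor polynomial of $f-g$ at $x$. Its error on $\Gamma(U)$ is $O((\tau h)^s)$. Put $Z=\max_U|P\circ\Gamma|$, and assume $Z>0$.

By equivalence of norms, the polynomial $(P\circ\Gamma)\det\Gamma'$ has absolute value at least $cZ\max_U|\det\Gamma'|$ on a subcube of side at least $c$. On that subcube, $|\det\Gamma'|\ge cV$, and $P\circ\Gamma$ has constant sign and absolute value at least $cZ$.

By Bézout's theorem, a point has at most $D^d$ nondegenerate preimages under $\Gamma$. So the image $B\in\mathcal B$ of the subcube has $|B|\ge cV$. By (5.6),
$$\Big|\int_B(f-g)\Big|\le C\sqrt{M|B|\log n/n}+C\log n/n .$$
Dividing by $|B|$ bounds $Z$ as required. $\square$

For $x\in A(h,\omega)$, choose a chart $\Psi_x$ such that
$$\frac{J(\Psi_x)}{M_x}\ge\frac{\omega}{2v},\qquad\text{where }M_x=v+\max_Ug(x+h\Psi_x).$$
The choice is measurable if it is made from a countable dense family of charts. Lemma 5.2, with $\tau=1$ and with $\tau=b^{1/s}$, gives
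$$f\le CM_x\ \text{ on }x+h\Psi_x(U),\qquad|f(x)-g(x)|\le Cvb\sqrt{\log n}\le vn^{-c}. \tag{5.7}$$

**Lemma 5.3.** *For each cell $A=A(h,\omega)$ and each dyadic $r\le h$, there are kernels $K_r(x,\cdot)$, $x\in A$, depending only on $g$, with the following properties. They are supported within distance $Cr$ of $x$, have $\mathbb L_1$ norm at most $C$, and satisfy $\int K_r(x,y)P(y)\,dy=P(x)$ for all polynomials $P$ of degree less than $s$. Moreover, $\sigma_r^2(x)=\int K_r(x,y)^2f(y)\,dy$ satisfies*
$$\sigma_r^2(x)\le\frac{Cv}{\omega r^d},\qquad\int_{A\cap Q}\sigma_r\le C\sqrt{v|A\cap Q|} \tag{5.8}$$
*for every dyadic cube $Q$ of side $r$.*

PROOF: We first build a kernel from the chart. Put $\Gamma(y)=x+h\Psi_x(ry/h)$ and $V=r^dJ(\Psi_x)$. On a subcube $U'$ of $U$ of side at least $c$, we have $|\det\Gamma'|\ge V/2$. Evaluation at $0$ of polynomials of degree at most $sD$ is integration against a bounded function on $U'$.

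Push this signed measure forward by $\Gamma$. By Bézout's theorem, its density is bounded by $C/V$. It has the required support, norm and reproducing property. By (5.7), it gives $\sigma_r^2(x)\le CM_x/V\le Cv/(\omega r^d)$.

To obtain the second bound in (5.8), we use these kernels only on a small set. The rest is handled by a peeling argument similar to outlier removal [Dunagan and Vempala (2004)]. Let $\nu$ be the dimension of the space of polynomials of degree less than $s$, and put $E_1=A\cap Q$. As long as $|E_i|>\omega r^d$, let $\Pi_i(x,y)$ be the kernel of the orthogonal projection onto that space in $\mathbb L_2(E_i)$, and put
$$E_{i+1}=\{x\in E_i:\ \Pi_i(x,x)>2\nu/|E_i|\}.$$
Since $\int_{E_i}\Pi_i(x,x)\,dx=\nu$, we have $|E_{i+1}|\le|E_i|/2$.

For $x\in E_i\setminus E_{i+1}$, take $K_r(x,\cdot)=\Pi_i(x,\cdot)\mathbf 1_{E_i}$. Its squared $\mathbb L_2$ norm is at most $2\nu/|E_i|$, so its $\mathbb L_1$ norm is at most $\sqrt{2\nu}$. Since $f\le Cv$ on $A$, we get $\sigma_r^2(x)\le Cv/|E_i|$.

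On the last set, whose measure is at most $\omega r^d$, use the chart kernels. The first bound in (5.8) then holds everywhere, and
$$\int_{A\cap Q}\sigma_r\le C\sum_i\sqrt{v|E_i|}\le C\sqrt{v|E_1|}.\qquad\square$$

PROOF OF PROPOSITION 3.1:

*Points outside $G$.* Suppose that $x$ has level $h$ with respect to $f$ and that $N\omega_f(x,h)\ge n^{2\delta}$. Then (5.7) holds with $f$ and $g$ interchanged. The level $h'$ of $x$ with respect to $g$ therefore lies in $\{h/2,h,2h\}$. Rescaling the same chart gives $\omega_g(x,h')\ge c\,\omega_f(x,h)$, so $x$ is good.

By Proposition 2.1, the points outside $G$ whose level with respect to $f$ is $h$ thus have measure at most $Cn^\epsilon\rho_\infty$, provided $\delta$ and $\kappa-q$ are small. Hence
$$\int_{G^c}|T(f)|\le Cn^\epsilon\sum_hW\rho_\infty . \tag{5.9}$$

*One cell.* By Proposition 2.1 applied to $g$, we have $|A|\le C\omega^q$. Expand $T(f)$ around $g$ to order $m_0$. By (5.7), the remainder is at most $W/n\le W\rho_1$ if $m_0$ is large. The linear term is estimated by $Z_1$ without bias, with variance at most $CW^2\omega^q/(nv)$.

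Let $m\ge2$. Put $u=(f-g)/v$ and $u_j=\mathbb E\hat u_j^{\,i}$. By Lemma 5.3 and (5.7), $u=\sum_ju_j$ on $A$, with
$$|u_0|\le Cb\sqrt{\log n},\qquad|u_j|\le Cb2^{-js}\quad(j\ge1).$$
The covariance $c_j(x,x')$ of $\hat u^{\,i}_j$ vanishes at distances greater than $Cr_j$. Since $nv\omega r_0^d\asymp b^{-2}$, (5.8) and the Cauchy–Schwarz inequality give
$$|c_j|\le Cb^22^{jd},\qquad\iint_{A\times A}|c_j|\le C\omega^q/(nv).$$

Expand the variance of $Z_{\mathbf j}$ according to the nonempty set of factors that contribute a covariance. In that set, use the integral bound for a factor with the largest $j_i$ and the uniform bound for the others. We obtain
$$|\mathbb EZ_{\mathbf j}|\le CW'\ell_{\mathbf j}B_{\mathbf j},\qquad(\operatorname{Var}Z_{\mathbf j})^{1/2}\le CW'\ell_{\mathbf j}S_{\mathbf j},$$
where $\ell_{\mathbf j}=(\log n)^m$ if some $j_i=0$, and $\ell_{\mathbf j}=1$ otherwise. The $m$-th Taylor term is $\sum_{\mathbf j}\mathbb EZ_{\mathbf j}$. It is therefore estimated with root mean squared error at most
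$$CW'\sum_{\mathbf j}\ell_{\mathbf j}\min(B_{\mathbf j},S_{\mathbf j}). \tag{5.10}$$

Let $j_*$ be the real number for which $B_{\mathbf j}=S_{\mathbf j}$ at $\mathbf j=(j_*,\dots,j_*)$. Then $2^{sm\alpha_mj_*}=\omega^qnvb^2$, and the common value is
$$E=\omega^q\big(\omega^qnv(N\omega)^{m-1}\big)^{-1/\alpha_m}.$$
With $y_i=j_i-j_*$,
$$\log_2\frac{\min(B_{\mathbf j},S_{\mathbf j})}E=\min\Big\{-s\sum y_i,\ \frac d2\Big(\sum y_i-\max y_i\Big)\Big\}.$$
The right side is continuous and positively homogeneous. It is negative for $y\ne0$, because $m\ge2$. It is therefore at most $-c\max|y_i|$, and (5.10) is at most
$$CW'E\big(1+(\log n)^m2^{-c|j_*|}\big).$$
If $\omega\ge n^{-c_1}$, with $c_1$ a small constant, then $j_*\ge c\log n$. Otherwise, $(\log n)^m\le C\omega^{-\eta}$ for any fixed $\eta>0$.

Thus, given $\eta>0$ and taking $\kappa-q$ small enough, the $m$-th term has error at most $CW'\omega^{-\eta}E_m(\omega)$, where
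$$E_m(\omega)=\omega^\kappa Y^{-1/\alpha_m}(N\omega)^{-\lambda_m},\qquad Y=\omega^{\kappa-1}h^{-d}.$$
The same holds for $m=1$, with $W$ in place of $W'$. Note that $E_m(1)=\rho_m$.

*Summation over thicknesses.* If $s\le2$, then $\omega\asymp1$ by Proposition 2.1(a), and we are done. If $s>2$, we have $c\omega_*\le\omega\le1$, where $\omega_*=\max(1/N,h^{s-2})$. Since $E_m$ is a constant times a power of $\omega$,
$$\sum_\omega\omega^{-\eta}E_m(\omega)\le C\max\{\rho_m,\ \omega_*^{-2\eta}E_m(\omega_*)\}.$$
At $\omega=\omega_*$ we have $N\omega\ge1$ and $Y\ge h^{2-d}$. There are three cases.

- Suppose $m=1$ or $Y<1$. The latter forces $d=1$, and then $\lambda_m\ge1/2$. In either event, $E_m\le E_1=\omega_*^{\kappa/2}\rho_1$.
- Suppose $Y\ge1$ and $\omega_*=1/N$. Then $E_m\le N^{-\kappa}=\rho_\infty$.
- Suppose $m\ge2$, $Y\ge1$ and $\omega_*=h^{s-2}$. From $\lambda_m\ge\lambda_2$ and $\alpha_m\le2+d/s$, we get $E_m\le h^\zeta\rho_2$, where
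$$\zeta=s+\frac{s(d-2)}{2s+d}-\frac{2s(2s+d-4)}{4s+d}=\frac{s(2sd+8s+6d)}{(2s+d)(4s+d)}>0 .$$

For small $\eta$, the factor $\omega_*^{-2\eta}$ is absorbed in the first and third cases, and is at most $n^\epsilon$ in the second. Summing over $m$ and $h$ and adding (5.9) proves (3.5). By (5.7), only the stated levels occur. $\square$

### 5.3 Adaptation

For $v=n^{-t}$ we have
$$v^\beta\rho_m=n^{-e_m(t)},\qquad N=n^{1-t/\theta_1},\qquad Nh^{(s-2)_+}=n^{1-t/\theta_0}. \tag{5.11}$$

PROOF OF THEOREM 3.2: We apply the method of [Lepski (1990)] separately at each height of the density. Take a smooth $\chi$ supported in $[1/2,2]$ with $\sum_{z\text{ dyadic}}\chi(y/z)=1$ for $y>0$. Put $T^z(y)=T_\beta(y)\chi(y/z)$ for dyadic $z\in[1/n,2L]$. The omitted part of $\Theta$ vanishes for large $n$ if $\theta<1$. Otherwise it is $O(n^{-\beta}\log n)$, which is negligible since $e(\theta)\le\beta\theta_1$.

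*Candidates.* Fix an integer $K$, and put $s_i=i/K$ for $1\le i\le K^2$. If $s_i\le s$, then $\mathcal H^s(L)\subset\mathcal H^{s_i}(2dL)$. Divide the sample into $\lceil\log^2n\rceil$ pairs of blocks of size $\bar n\asymp n/\log^2n$.

On the first block of each pair, compute (3.4) for $T^z$, with smoothness $s_i$, radius $2dL$ and $\epsilon=1/K$. Let $G_z$ be the set of its good points with $z/4\le g\le4z$. Keep the estimate if $\bar nz|G_z|\ge1$ and the second block has at most $100\bar nz|G_z|$ points in $G_z$. Otherwise replace it by $0$.

Let $\varepsilon_{i,z}$ be a large constant multiple of the corresponding right side of (3.5), summed over all dyadic $h\le1/4$. For large $n$, each of the following holds with probability at least $3/4$.

- *If $s_i\le s$, the estimate is within $\varepsilon_{i,z}$ of $\int T^z(f)$.* Indeed, $f\le5z$ on $G_z$ by (5.7), so the count is too large with probability at most $1/20$. If $\bar nz|G_z|<1$, then $0$ is itself accurate enough, by (5.7) and (5.9). Otherwise Proposition 3.1 and Chebyshev's inequality apply.
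- *If $\inf f\ge z\log n$, the estimate is $0$, whatever $i$ is.* Indeed, when $\bar nz|G_z|\ge1$, the binomial count has mean at least $\bar nz|G_z|\log n$. It exceeds the threshold with probability tending to $1$.

Let $M_{i,z}$ be the median over the pairs. Both properties hold for all the medians, outside an event of probability at most $CK^2(\log n)e^{-c\log^2n}$.

*Selection.* For each $z$, take the largest $i$ for which the intervals $M_{i',z}\pm\varepsilon_{i',z}$, $i'\le i$, have a common point. Choose the common point nearest to $0$. Sum over $z$, and truncate at $\pm\sup_{[0,L]}|T_\beta|$.

Outside the exceptional event, the error at height $z$ is zero if $z\log n\le\inf f$. At the other heights it is at most $2\varepsilon_{\lfloor Ks\rfloor,z}$, provided $1/K\le s\le K$.

Let $K=K_n\to\infty$ so slowly that all the preceding statements apply and all constants and powers of $\log n$ are $n^{o(1)}$. This choice depends only on $d,L,\beta$. Write $z=n^{-t}$. Only $t\le\theta+o(1)$ contributes, and $W,W'\le z^\beta n^{o(1)}$.

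*The resulting exponent.* Fix a small $\eta>0$, and recall that $s_{\lfloor Ks\rfloor}$ tends to $s$ from below. Heights with $t\ge\theta_1-\eta$ occur only if $\theta\ge\theta_1$. They contribute at most $n^{-\beta(\theta_1-\eta)+o(1)}$.

For $t\le\theta_1-\eta$, all but boundedly many $\rho_m$ are below $1/n$. By (5.11) and continuity in $s$, the others contribute at most $n^{-e(\theta)+o(1)}$. The term $\rho_\infty$ occurs in this range only if $s>2$ and $t\ge\theta_0-o(1)$, hence only if $\theta\ge\theta_0$. It then obeys the same bound, again by (5.11).

Letting $\eta\to0$ proves the theorem, since the exceptional probability is smaller than any power of $1/n$. Averaging over the Poisson sample sizes gives a non-randomized estimator with no larger risk. $\square$

### 5.4 The minimax rates

PROOF OF THEOREM 3.1: The upper bound in (a) is Theorem 3.2.

For (b), apply Proposition 3.1 to $T_1$, for which $W\le Cv\log(1/h)$ and $W'\le Cv$. Then $\sum_hW\rho_1\le Cn^{-1/2}$. For $m\ge2$,
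$$v\rho_m=n^{-\lambda_m}v^{1-m+\lambda_m}$$
is a negative power of $v$, so its sum over $v\ge cn^{-\bar\theta}$ is $O(n^{-e_m(\bar\theta)})$. For small $\epsilon$, the terms with $\rho_\infty$ vanish if $\theta<\theta_0$, and otherwise sum to at most $n^{-e_\infty(\bar\theta)+O(\epsilon)}$. This proves the upper bound in (b).

For the lower bounds, put $R=R_{n,1}(\theta)$. Fix $t\in[0,1)$ with $t\le\theta$, and put $v=n^{-t}/2$, $h=v^{1/s}$ and $N=nh^{s+d}$. Let $\phi$ be a smooth periodic density vanishing on $Q_*=[-1/4,1/4]^d$.

*First order.* Let $f_y=y+(1-y)\phi$. The Kullback–Leibler divergence between $f_v$ and $f_{v+\sqrt{v/n}}$ is $O(1/n)$. Also,
$$\frac d{dy}\Theta(f_y)=\int\big(T_\beta'(f_y)-T_\beta'(1)\big)(1-\phi).$$
The integrand has constant sign, because $T'_\beta$ is monotone. Restricting to $Q_*$ shows that the derivative has absolute value at least $cv^{\beta-1}$ between these two parameters. Le Cam's two-point bound gives $R\ge cn^{-e_1(t)}$. Together with the case $t=0$, this yields
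$$R^2\ge c\max(1,v^{2\beta-1})/n . \tag{5.12}$$

*Two mixtures.* We use moment matching, as in [Lepski et al. (1999)] and [Han et al. (2020)]. Fix $m\ge2$. Choose a smooth $\psi$ supported in $(-1/2,1/2)^d$, with derivatives of orders $0,\dots,\lceil s\rceil$ bounded by $1/2$, such that
$$\int\psi=0,\qquad\psi(0)\ne0,\qquad\int\psi^m\ne0 .$$
Let $f_*=v+\Gamma+(1-v-\int\Gamma)\phi$, where $0\le\Gamma\le1/4$ is a function of bounded Hölder norm specified below.

Take $M$ disjoint cubes $Q\subset Q_*$ of side $r\le h$, with centres $x_Q$, and put $\psi_Q(x)=r^s\psi((x-x_Q)/r)$. For $L\ge L_0$ and all $\xi_Q\in[0,1]$,
$$f_*+\sum_Q\xi_Q\psi_Q\in\mathcal F(s,L,n^{-\theta}/4).$$
Suppose that $\chi=\max_Qn\int\psi_Q^2/f_*$ satisfies
$$\chi\to0,\qquad M\chi^m\le1/16 . \tag{5.13}$$

Let $\nu_\pm$ be the positive and negative parts of $2^{-m}\sum_i(-1)^i\binom mi\delta_{i/m}$. Draw the $\xi_Q$ independently, either all from $\nu_++\delta_0/2$ or all from $\nu_-+\delta_0/2$. These two laws share their moments of order less than $m$.

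In the Poisson experiment of mean size $n$, the likelihood ratios on $Q$ with respect to $f_*$ have inner products $\exp(\xi\xi'\,n\int\psi_Q^2/f_*)$. The two mixed ratios are thus at squared $\mathbb L_2$ distance at most $\sum_{l\ge m}\chi^l/l!\le\chi^m$, and each is at least $1/2$. The Kullback–Leibler divergence between the two mixtures is therefore at most $2M\chi^m$, and their total variation distance is at most $1/4$.

This distance is nondecreasing in the sample size, and the Poisson size is at least $n$ with probability at least $1/2$. For $n$ observations, the distance is thus at most $1/2$.

Let $\Delta$ be the absolute difference of the prior means of $\Theta$, and let $\sigma^2$ bound the two prior variances. Testing at the midpoint and using Markov's inequality gives $\Delta\le8(R+\sigma)$. By the Cauchy–Schwarz inequality,
$$\sigma^2\le\sum_Q\sup_{\xi\in[0,1]}\Big(\int T_\beta'(f_*+\xi\psi_Q)\psi_Q\Big)^2\le C\chi\max(1,v^{2\beta-1})/n .$$
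Hence $\sigma=o(R)$ by (5.12). For $m\ge2$, $T_\beta^{(m)}(y)$ is a nonzero multiple of $y^{\beta-m}$. The mean value formula for finite differences now gives, for some $\xi\in[0,1]$,
$$R\ge c\,\Big|\sum_Q\int(f_*+\xi\psi_Q)^{\beta-m}\psi_Q^m\Big| . \tag{5.14}$$

*Flat regions.* Let $t\le\bar\theta$ and $\Gamma=0$. Choose $r$ with $nr^{s\alpha_m}=c_2v$, where $c_2$ is a small constant, and take $M\asymp r^{-d}$. Then $r^s/v\asymp\rho_m^{1/m}\to0$ and $\chi\asymp c_2r^{d/m}$, so (5.13) holds. By (5.14),
$$R\ge cv^{\beta-m}r^{sm}\asymp n^{-e_m(t)} . \tag{5.15}$$

This proves the lower bound in (b). Indeed, if $\theta<\theta_1$, the infimum over $m$ in (1.2) is attained. If $\theta\ge\theta_1$, the hypothesis of (b) forces $e(\theta)=1/2$. It remains to treat $e_\infty$ when $\theta>\theta_0$.

*Saturation for $s\le2$.* Take $t$ slightly above $\theta_1$, $\Gamma=0$, $r=h$ and $M\asymp h^{-d}$. Then $\chi\le CN\le n^{-c}$, so (5.13) holds for a large even $m$. By (5.14), $R\ge cn^{-\beta t}$. Let $t\downarrow\theta_1$.

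*Valleys for $s>2$.* Let $\theta_0<t\le\bar\theta$. We may assume $e_\infty(t)<e_1(t)$, since otherwise the first-order bound suffices. Put $k=\min(d,2)$. For a small $\epsilon>0$, choose $\ell$ with $1/\ell$ an integer and
$$\omega:=(h/\ell)^{k(s-2)/2}\asymp n^{-\epsilon}/N .$$
Then $h/\ell\to0$. Also $\ell\to0$: for $d\ge2$ this follows from $t>\theta_0$ and (5.11), and for $d=1$ it follows because $e_\infty(t)<e_1(t)$ implies $N\le Ch^{-(s-2)/(s+2)}$. Take
$$\Gamma(x)=\frac{\ell^s}8\sum_{i=1}^k\sin^2(\pi x_i/\ell),\qquad r=h .$$
Centre $M\asymp\ell^{-k}h^{k-d}$ cubes on the valley floors $\{x_1,\dots,x_k\in\ell\mathbb Z\}$.

At distance $y$ from the floor in such a cube, $f_*\asymp v(1+y^2/w^2)$, where $w=h\omega^{1/k}$. Because $k\le2$,
$$\chi\le Cnvh^{d-k}w^k\log n\le Cn^{-\epsilon}\log n .$$
Since $M\le Cn$, (5.13) holds for an even $m>2/\epsilon$. The integrand in (5.14) is then nonnegative. Keeping only the points with $y\le w$ gives
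$$R\ge cMv^\beta\omega h^d\asymp v^\beta\omega^\kappa\asymp n^{-e_\infty(t)-\kappa\epsilon}.$$
Let $\epsilon\to0$, and obtain the endpoint $t=\theta_0$ by continuity. Together with (5.12) and (5.15), this gives $R\ge n^{-e(\theta)-o(1)}$. $\square$

## References

[Binyamini and Novikov (2021)] Binyamini G., Novikov D., *The Yomdin–Gromov algebraic lemma revisited*, Arnold Math. J. **7** (2021), 419–430.

[Birgé and Massart (1995)] Birgé L., Massart P., *Estimation of integral functionals of a density*, Ann. Statist. **23** (1995), 11–29.

[Boucheron et al. (2005)] Boucheron S., Bousquet O., Lugosi G., *Theory of classification: a survey of some recent advances*, ESAIM Probab. Stat. **9** (2005), 323–375.

[Carbery et al. (1999)] Carbery A., Christ M., Wright J., *Multidimensional van der Corput and sublevel set estimates*, J. Amer. Math. Soc. **12** (1999), 981–1015.

[Chesneau et al. (2017)] Chesneau C., Navarro F., Serea O.S., *A note on the adaptive estimation of the differential entropy by wavelet methods*, Comment. Math. Univ. Carolin. **58** (2017), DOI 10.14712/1213-7243.2015.191.

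[Dunagan and Vempala (2004)] Dunagan J., Vempala S., *Optimal outlier removal in high-dimensional spaces*, J. Comput. System Sci. **68** (2004), 335–373.

[Ghisi and Gobbino (2013)] Ghisi M., Gobbino M., *Higher order Glaeser inequalities and optimal regularity of roots of real functions*, Ann. Sc. Norm. Super. Pisa Cl. Sci. **12** (2013), 1001–1021.

[Glaeser (1963)] Glaeser G., *Racine carrée d'une fonction différentiable*, Ann. Inst. Fourier **13** (1963), 203–210.

[Han et al. (2020)] Han Y., Jiao J., Weissman T., Wu Y., *Optimal rates of entropy estimation over Lipschitz balls*, Ann. Statist. **48** (2020), 3228–3250.

[Jiao et al. (2018)] Jiao J., Gao W., Han Y., *The nearest neighbor information estimator is adaptively near minimax rate-optimal*, Adv. Neural Inf. Process. Syst. **31** (2018).

[Kerkyacharian and Picard (1996)] Kerkyacharian G., Picard D., *Estimating nonquadratic functionals of a density using Haar wavelets*, Ann. Statist. **24** (1996), 485–507.

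[Laurent (1996)] Laurent B., *Efficient estimation of integral functionals of a density*, Ann. Statist. **24** (1996), 659–681.

[Lepski (1990)] Lepski O.V., *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl. **35** (1990), 454–466.

[Lepski et al. (1999)] Lepski O., Nemirovski A., Spokoiny V., *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields **113** (1999), 221–253.

[Mukherjee et al. (2015)] Mukherjee R., Tchetgen Tchetgen E., Robins J., *Lepski's method and adaptive estimation of nonlinear integral functionals of density*, arXiv:1508.00249.

[Patschkowski and Rohde (2016)] Patschkowski T., Rohde A., *Adaptation to lowest density regions with application to support recovery*, Ann. Statist. **44** (2016), 255–287.

[Robins et al. (2008)] Robins J., Li L., Tchetgen E., van der Vaart A., *Higher order influence functions and minimax estimation of nonlinear functionals*, IMS Collections **2** (2008), 335–421.

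[van den Dries (1998)] van den Dries L., *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[Yomdin and Comte (2004)] Yomdin Y., Comte G., *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer, Berlin, 2004.
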